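# Timetables versus Isochronous Partitions for Homogeneous Event-Triggered Control

Claude

*Autonomous unpublished manuscript*

**Abstract.** Region-based self-triggered control selects each inter-event time by locating the state among isochronous manifolds. We ask how many samples this information saves over a *timetable*: sampling times that are fixed in advance and must respect the same triggering condition. We treat disturbance-free, asymptotically stable polynomial loops, homogeneous of degree $\alpha>0$, with a sufficiently small relative threshold $\sigma$. A geometric timetable serves a whole neighbourhood of the origin with $O(\log T)$ samples up to time $T$, and we find its optimal growth rate to first order in $\sigma$. If the direction of the state follows a gradient-like flow with hyperbolic equilibria, an explicit timetable serves all but a fraction $\epsilon$ of the initial states. Over any horizon, it takes at most $O(\log(1/\epsilon))$ samples more than the best state-dependent rule. For rotating planar loops that satisfy a non-degeneracy condition, the sign of one integral decides whether timetables can match the event-triggered rate, to first order in $\sigma$, on most initial states. On the homogeneous benchmark of Delimpaltadakis and Mazo, a certified timetable takes 447 samples, against the 554 reported for region-based control.

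## 1 Introduction

Communication is a scarce resource in networked control. Event-Triggered Control (ETC) saves it by updating the input only when a triggering condition demands so [2]. Self-Triggered Control (STC) predicts that instant from the last measurement. In both, the sampling times depend on the state, and the savings are usually measured against periodic sampling.

For homogeneous systems, Anta and Tabuada derived a scaling law for inter-event times [3] and introduced isochronous manifolds, the level sets of the inter-event time [4]. Delimpaltadakis and Mazo [1] use inner approximations of these manifolds to partition the state space into regions, each with its own sampling interval. This construction has been extended to perturbed systems [5] and to traffic models [6].

In the homogeneous example of [1], the intervals assigned to the regions form a geometric sequence, and the state moves to regions with longer intervals as it converges. This suggests a question. *Does the controller need to check the region at all, or could it read the next interval from a list?* The state would still be measured to compute the input, but every transmission could be scheduled before the system starts.

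Growing intervals are known to be compatible with stability at positive degree. Cooperative homogeneous systems tolerate unbounded delays [10]. Closest to our setting, Ho et al. [11] show that gradient descent with geometrically growing steps converges linearly on convex losses satisfying a homogeneity condition. Thus, obtaining a logarithmic count from geometric growth is not our idea. These works involve no triggering condition and no comparison with state-dependent sampling. The long-run inter-event times of *linear* ETC systems are studied in [7]–[9]. To our knowledge, the least number of samples with which a timetable can respect the triggering condition at positive degree has not been determined.

For homogeneous polynomial loops without disturbances, and a small relative threshold $\sigma$, our contributions are as follows:

- We determine, to first order in $\sigma$, the best timetable that serves *every* state of an operating region (Theorem 4.3).
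- For gradient-like direction dynamics with hyperbolic equilibria, we show that state-dependent timing saves only a *bounded number* of samples over an infinite horizon, outside a small set of initial states. We also find how the size of this set trades off against the bound (Theorem 5.1).
- For non-degenerate rotating planar loops, we compute the first-order optimal rate of timetables that serve most states. It equals the ETC rate for some loops and exceeds it for others (Theorem 6.1).

## 2 Notation and Preliminaries

### 2.1 Notation

The Euclidean norm is $|\cdot|$, and $\mathbb S$ is the unit sphere of $\mathbb R^n$, $n\ge2$. Positive constants $c,C$ may change from line to line. Unless stated otherwise, they depend only on the system, and $O(\cdot)$, $o(1)$ refer to $\sigma\to0$, uniformly in the state and the sampling times. A *fraction* of a set is a relative Lebesgue measure.

### 2.2 Event-Triggered Control Systems

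A plant $\dot\zeta=f(\zeta,\upsilon)$ with feedback $\upsilon(\cdot)$, sampled at times $0=t_0<t_1<\dots\to\infty$, obeys

$$\dot\zeta(t)=H(\zeta(t),x_k),\qquad t\in[t_k,t_{k+1}),\qquad x_k=\zeta(t_k),\tag{1}$$

where $H(\zeta,x)=f(\zeta,\upsilon(x))$. We write $g(x)=H(x,x)$.

**Assumption 1.** Throughout the paper:

- $H$ is polynomial and $H(\lambda\zeta,\lambda x)=\lambda^{\alpha+1}H(\zeta,x)$, with $\alpha\ge1$.
- The origin of $\dot x=g(x)$ is asymptotically stable.
- The triggering function is $\phi=|x_k-\zeta|^2-\sigma^2|\zeta|^2$, with $\sigma\in(0,1)$.

The degree $\alpha$ is even, since otherwise $-x(-t)$ would solve $\dot x=g(x)$ whenever $x(t)$ does, contradicting stability. Systems homogenized by a constant auxiliary state, as in [1], do not satisfy Assumption 1.

Let $G(x,h)$ be the state $h$ time units after sampling $x\ne0$, and let $R(x,h)=|x-G(x,h)|/|G(x,h)|$. The inter-event time $\tau(x)$ is the first $h$ with $R(x,h)=\sigma$. The isochronous manifolds are the level sets of $\tau$. The scaling laws of [3] read

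$$G(\lambda x,h)=\lambda G(x,\lambda^\alpha h),\qquad \tau(\lambda x)=\lambda^{-\alpha}\tau(x),\qquad\lambda>0.\tag{2}$$

For $x$ in a compact set away from the origin and small $h\geq0$, the function $R$ is smooth, with $\partial_hR(x,0)=|g(x)|/|x|>0$. Hence

$$\tau(x)=(1+O(\sigma))\,\sigma|x|/|g(x)|.\tag{3}$$

## 3 Problem Statement

**Definition 3.1 (Admissibility).** A sampling sequence is *admissible for* $x\neq0$ if the solution of (1) from $x$ satisfies $t_{k+1}-t_k\le\tau(x_k)$ for all $k$. A *timetable* is a single sequence used for all initial states. We write $N(T)=\#\{k\ge1:t_k\le T\}$.

ETC, and every STC scheme that emulates it, produces a separate admissible sequence for each $x$.

**Problem Statement.** Find the least $N(T)$ of a timetable that is admissible for all, or for most, states of an operating region. Compare it with the least $N(T)$ of sequences that may depend on the state.

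## 4 Age, Isochronous Manifolds and Geometric Timetables

### 4.1 The Age of a State

Since $\alpha>0$, nonzero solutions of $\dot x=g(x)$ escape to infinity in finite backward time.

**Definition 4.1 (Age).** The *age* $A(x)$ of $x\ne0$ is this backward escape time. We set

$$a(x)=A(x)\,|g(x)|/|x|,\qquad a_\star=\max_{\mathbb S}a,\qquad \mathcal B_w=\{x\ne0:A(x)\ge w\}.$$

By definition, $\dot A=1$ along $\dot x=g(x)$.

**Lemma 4.1.** The age is finite, positive and continuous, and $A(\lambda x)=\lambda^{-\alpha}A(x)$. For each $\eta\in(0,\frac12]$ there are $\sigma_\eta>0$ and a smooth $W$ on $\mathbb R^n\setminus\{0\}$ such that $|W/A-1|\le\eta$ and, whenever $|x-\zeta|\le\sigma_\eta|\zeta|$ and $\zeta\neq0$,

$$|\nabla W(\zeta)\cdot H(\zeta,x)-1|\le\eta,\qquad W(\zeta)|H(\zeta,x)|\le(1+\eta)a_\star|\zeta|.$$

*Proof.* See Appendix. ∎

Thus $a$ is constant along rays, and the sets $\mathcal B_w$ are bounded punctured neighbourhoods of the origin, with volume proportional to $w^{-n/\alpha}$. They serve as operating regions. Equation (3) becomes

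$$\tau(x)=(1+O(\sigma))\,\sigma A(x)/a(x).\tag{4}$$

Integrating the first inequality of Lemma 4.1 shows that, as long as a solution from $x$ respects a threshold of size $O(\sigma)$,

$$A(\zeta(t))=(1+o(1))\,(A(x)+t).\tag{5}$$

In other words, the age can eventually be read from a clock. Given $w>0$, we describe sampling sequences by

$$s_k=t_k+w,\qquad \nu_k=(t_{k+1}-t_k)/s_k,\qquad \ell_k=\log(s_k/w).$$

### 4.2 A Certificate and a Lower Bound

**Lemma 4.2.** Let $W>0$ be smooth on $\mathbb R^n\setminus\{0\}$, and let $\kappa,b>0$. Suppose that

$$\nabla W(\zeta)\cdot H(\zeta,x)\ge\kappa,\qquad W(\zeta)|H(\zeta,x)|\le b|\zeta|$$

whenever $|x-\zeta|\le\sigma|\zeta|$ and $\zeta\neq0$. If $1+\nu_k\le(1+\sigma)^{\kappa/b}$ for $k\le K$, then the intervals $0,\dots,K$ are admissible for every $x$ with $W(x)\ge\kappa w$.

*Proof.* Suppose that the first violation is on interval $k\le K$, so $\phi=0$ at a first time $t\in(t_k,t_{k+1})$. For $t'\le t$ we have $W(\zeta(t'))\ge\kappa(w+t')$. Hence $|\dot\zeta|\le L|\zeta|$, with $L(t')=b/(\kappa(w+t'))$. Gronwall's inequality, applied backwards from $t$, gives

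$$|x_k-\zeta(t)|\le\big(e^{\int_{t_k}^tL}-1\big)|\zeta(t)|<\big((1+\nu_k)^{b/\kappa}-1\big)|\zeta(t)|\le\sigma|\zeta(t)|,$$

a contradiction. ∎

Combining the two lemmas with $\eta=\frac12$ gives a constant $C_0$ such that, for all small $\bar\nu$:

$$\text{as long as }\nu_k\le\bar\nu,\text{ a timetable is admissible on }\mathcal B_w\text{ for the threshold }C_0\bar\nu.\tag{6}$$

The next bound holds for every scheme, including ETC. Let $\gamma=\alpha\log(1+\sigma)$.

**Proposition 4.1.** For small $\sigma$, every sequence admissible for $x\in\mathcal B_w$ satisfies, for all $T\ge0$,

$$N(T)\ge\frac1\gamma\log\Big(1+\frac Tw\Big)-\frac C\sigma\Big(1+\log\frac{A(x)}w\Big).$$

*Proof.* Admissibility gives $|x_k|\le(1+\sigma)|x_{k+1}|$, so $A(x_k)\le CA(x)e^{\gamma k}$. By (5), $A(x)+t_k\le CA(x)e^{\gamma k}$. Take $k=N(T)+1$ and use $A(x)\ge w$. ∎

### 4.3 The Best Timetable for All States

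**Theorem 4.3.** For every $\eta\in(0,1)$ there is $\sigma_0>0$ such that, for $\sigma\le\sigma_0$ and all $w>0$:

1. The geometric timetable $\nu_k\equiv(1-\eta)\sigma/a_\star$ is admissible on $\mathcal B_w$.
2. Every timetable admissible on $\mathcal B_w$ has $\nu_k\le(1+\eta)\sigma/a_\star$ for all $k$.

Hence the least possible count is $(1+o(1))\frac{a_\star}{\sigma}\log(1+T/w)+O(1)$, uniformly in $T$.

*Proof.* Item 1 follows from Lemmas 4.1 and 4.2, with a sufficiently small tolerance in the former.

For item 2, consider the topological sphere $\{A=w\}$. The sampling times are the same for all $x$, so the map $x\mapsto\zeta(t)/|\zeta(t)|$ from this sphere to $\mathbb S$ is jointly continuous in $(t,x)$. At $t=0$ it is a homeomorphism. It therefore has nonzero degree, and is onto, at every $t$. For each $k$, choose $x$ with $a(x_k)=a_\star$. By (4) and (5), $\nu_ks_k\le\tau(x_k)=(1+o(1))\sigma s_k/a_\star$. ∎

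**Remark 1.** By (4), $\sigma/a_\star$ is, to first order, the largest time whose isochronous manifold encloses $\{A=1\}$. One number extracted from the manifolds thus determines the best timetable.

## 5 Timetables for Gradient-Like Directions

Theorem 4.3 pays for the worst direction at every step, although few trajectories may still point there. In the time scale $|x|^\alpha dt$, the direction $u=x/|x|$ of the continuous closed loop follows the field

$$\Theta(u)=g(u)-\langle u,g(u)\rangle u\quad\text{on }\mathbb S.$$

**Assumption 2.** All zeros of $\Theta$ are hyperbolic, and some smooth $E:\mathbb S\to\mathbb R$ satisfies $\nabla E\cdot\Theta<0$ away from them.

This holds in any dimension if $g=-\nabla V$ and $V|_{\mathbb S}$ is a Morse function. It also holds in the plane if $\Theta$ has zeros and all are simple.

A zero of $\Theta$ spans an invariant ray, on which $a=1/\alpha$ whatever the system. This suggests a timetable whose ratio does not depend on the plant. For an integer $m\ge1$, define $\mathcal U_m$ by

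$$\nu_k=\nu_\star(1-d_k),\qquad \nu_\star=(1+\sigma)^\alpha-1,\qquad d_k=\Big(\frac m{m+k+1}\Big)^2.\tag{7}$$

**Theorem 5.1.** Let Assumptions 1 and 2 hold. For each sufficiently small $\sigma$ there are $c_\sigma,C_\sigma>0$ such that the following hold for all $w>0$ and $m\ge1$.

1. The timetable $\mathcal U_m$ satisfies
$$N(T)\le\frac1\gamma\log\Big(1+\frac Tw\Big)+m\qquad\text{for all }T\ge0.\tag{8}$$
Under it, every solution from $\mathcal B_w$ tends to the origin and respects the threshold $C_0\nu_\star$.
2. $\mathcal U_m$ is admissible on all but a fraction $C_\sigma e^{-c_\sigma m}$ of $\mathcal B_w$.
3. If $a_\star>1/\alpha$, every timetable satisfying (8) is inadmissible on at least a fraction $c_\sigma e^{-C_\sigma m}$ of $\mathcal B_w$.

*Proof.* See Appendix. ∎

**Corollary 5.1.** Fix $\sigma$ as in Theorem 5.1, and let $\epsilon\in(0,\frac12)$. There is a timetable with the following property for all but a fraction $\epsilon$ of $x\in\mathcal B_w$: it is admissible for $x$ and, for every $T$, takes at most $C'_\sigma\log(1/\epsilon)$ samples more than any sequence admissible for $x$. If $a_\star>1/\alpha$, the order $\log(1/\epsilon)$ cannot be improved as $\epsilon\to0$.

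*Proof.* Take $\mathcal U_m$ with $m$ of order $\log(1/\epsilon)$. Outside a fraction $\epsilon/2$ of $\mathcal B_w$, we have $A(x)/w\le(2/\epsilon)^{\alpha/n}$. Now compare (8) with Proposition 4.1.

Conversely, fix $m_0$ such that $\mathcal U_{m_0}$ is admissible on more than half of $\mathcal B_w$. A timetable with the stated property and excess $m'$ shares an initial state with this set. It therefore satisfies (8) with $m=m_0+\lceil m'\rceil$, and item 3 applies. ∎

**Remark 2.** Serving every state can be arbitrarily more expensive than serving most. For $g(x)=-|x|^2x+Kx_1x_2(-x_2,x_1)$ with $K\neq0$, Assumption 2 holds and $A=1/(2|x|^2)$. The coefficients of $\log T$ in Theorems 4.3 and 5.1 then differ by a factor tending to $\alpha a_\star=\sqrt{1+K^2/4}$ as $\sigma\to0$.

## 6 Timetables for Rotating Planar Systems

Let $n=2$ and suppose that $\Theta$ has no zeros. The best interval now keeps oscillating with the direction, so a timetable can follow it only if it knows the direction. It can acquire this knowledge by *imposing* it, because sampling perturbs the rotation and can synchronize different trajectories.

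Here $A$ is smooth: along a solution, $A(x/|x|)=(A(x(0))+t)|x(t)|^\alpha$, and the polar angle is a smooth reparametrization of $t$. Let $\vartheta$ be the reparametrization of the polar angle with $\dot\vartheta=1/A$ along $g$, and let $P$ be its increment over half a turn.

Since $H$ is odd, we identify $x$ with $-x$ and take $\vartheta$ modulo $P$. Then $a$ is a function of $\vartheta$, and $\omega=\vartheta-\log A$ is a first integral of $g$. We write $\langle\cdot\rangle$ for the mean over $\vartheta$. The response of $\omega$ to holding the input is

$$Z(\vartheta(x))=-\tfrac12A(x)^2\,\nabla\omega(x)\cdot\partial_2H(x,x)\,g(x),\tag{9}$$

where $\partial_2H$ is the Jacobian in the second argument. The right-hand side is even and constant along rays, so $Z$ is well defined.

**Assumption 3.** $n=2$, $\Theta$ has no zeros, and $\hat Z:=\langle Ze^{-2\pi i\vartheta/P}\rangle\ne0$.

For $\lambda\ge0$, let

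$$\rho_\lambda=\max\Big\{a,\sqrt{\lambda\max(Z',0)}\Big\}.$$

The mean $\langle Z'/\rho_\lambda\rangle$ is continuous in $\lambda$, and it is negative for large $\lambda$ because $Z$ is not constant. Let $\lambda_\star$ be the least $\lambda\geq0$ for which it is nonpositive. Set $\rho_\star=\rho_{\lambda_\star}$ and $c_\star=\langle\rho_\star\rangle$. By construction,

$$\lambda_\star\langle Z'/\rho_\star\rangle=0,\qquad c_\star\ge\langle a\rangle,\qquad c_\star=\langle a\rangle\iff\langle Z'/a\rangle\le0.\tag{10}$$

Let $\underline r$ and $\overline r$ be the lower and upper limits of $\sigma N(T)/\log T$ as $T\to\infty$.

**Theorem 6.1.** Let Assumptions 1 and 3 hold. For every $\eta>0$ there is $\sigma_0>0$ such that, for $\sigma\le\sigma_0$:

1. Every sequence admissible for some $x$ has $\underline r\ge\langle a\rangle-\eta$. ETC has $\overline r\le\langle a\rangle+\eta$ for every $x\ne0$.
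2. Every timetable admissible on a set of positive measure has $\underline r\ge c_\star-\eta$.
3. For all $w,\epsilon>0$, some timetable is admissible on all but a fraction $\epsilon$ of $\mathcal B_w$ and has $\overline r\le c_\star+\eta$.

*Proof.* See Appendix. ∎

Thus timetables match ETC to first order, on most states, exactly when $\langle Z'/a\rangle\le0$.

**Remark 3.** When $\langle Z'/a\rangle>0$, the ETC pattern of intervals drives neighbouring phases apart if it is replayed without feedback. The optimal sampling density $\rho_\star$ corrects this by adding samples where $Z'$ is large relative to $a^2$.

## 7 Examples

### 7.1 The Homogeneous Benchmark

The first example of [1] is

$$\dot\zeta_1=-\zeta_1^3+\zeta_1\zeta_2^2,\qquad\dot\zeta_2=\zeta_1\zeta_2^2-\zeta_1^2\zeta_2+\upsilon(x_k),\qquad\upsilon(x)=-x_2^3-x_1x_2^2,$$

with $\sigma=0.0127\cdot0.3=0.00381$. We apply Lemma 4.2 directly, so no smallness assumption is involved. Put $p=\zeta_1^2$, $q=\zeta_2^2$, $D=p^2+2pq+6q^2$ and $W=(p+6q)/(2D)$. Then

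$$\nabla W\cdot g=1+pq\,(3p^2-14pq+18q^2)/D^2\ge1.$$

Moreover, $W|g|\le\sqrt{3/8}\,|\zeta|$. Indeed, with $r=q/p$ this is equivalent to

$$r^3(6r-5)^2+6r^2+(1-7r+93r^3)\ge0,$$

and the last term is positive by the AM–GM inequality.

On the unit circle, $D=1+5q^2$, so $\frac12\le W\le\frac78$ and $|\partial W/\partial\zeta_2|\le6|\zeta_2|/D\le3$. Since $|\nabla\upsilon(x)|\le\sqrt{14}\,|x|^2$, we have $|H(\zeta,x)-g(\zeta)|\le0.0144|\zeta|^3$ whenever $|x-\zeta|\le\sigma|\zeta|$. This difference lies in the second component only. Lemma 4.2 therefore applies with $\kappa=0.95$ and $b=0.625$, and it certifies

$$t_k=0.409\,(1.00579^k-1)$$

on $\{W\ge7/18\}$. This set contains the punctured unit disc and the initial state $(1,1)$ used in [1]. The counts over five seconds are:

| Scheme | Samples |
|---|---|
| ETC, as reported in [1] | 383 |
| Timetable above | 447 |
| Region-based STC with 348 regions, as reported in [1] | 554 |
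| STC of [3], as reported in [1] | 2082 |

The count 554 includes the conservatism of the inner approximations in [1].

### 7.2 Both Cases of Theorem 6.1 Occur

Let $\Gamma x=(-x_1-x_2,\;x_1-x_2)$ and $q(x)=|x|^2+\delta(x_1^2-x_2^2)$, with small $\delta>0$. Consider

$$g(x)=q(x)\Gamma x,\qquad H_\pm(\zeta,x)=g(\zeta)\pm(\zeta_1^2-\zeta_2^2)\,\Gamma^{-1}(x-\zeta).$$

In polar coordinates, $A=A_0(\theta)/|x|^2$, where $(1+\delta\cos2\theta)(A_0'+2A_0)=1$. Solving to first order in $\delta$ gives

$$\sqrt2\,a=1+\tfrac\delta2(\cos2\theta-\sin2\theta)+O(\delta^2).$$

Since $\nabla\omega\cdot x=2$, (9) gives $Z=\mp A^2q\,(x_1^2-x_2^2)=\mp\frac14\cos2\theta+O(\delta)$, together with its derivative. At $\delta=0$ we have $\vartheta=2\theta$, so Assumption 3 holds. Finally,

$$P\langle Z'/a\rangle=\int_0^\pi\Big(\frac1a-\sqrt2\Big)\frac{dZ}{d\theta}\,d\theta=\pm\frac{\sqrt2\,\pi}8\delta+O(\delta^2).$$

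By (3), the two loops have the same isochronous manifolds to first order in $\sigma$. Nevertheless, timetables match ETC for $H_-$ and cannot do so for $H_+$.

## 8 Conclusion and Future Work

For disturbance-free homogeneous loops with a small relative threshold, the value of state-dependent timing is governed by the motion of the direction. Under Assumption 2, it is a bounded number of samples for most initial states. Under Assumption 3, it is the first-order rate gap $c_\star-\langle a\rangle$.

A timetable cannot react to disturbances that move the state away from the origin, so these results do not replace STC in the setting of [5]. Periodic and chaotic direction dynamics in dimension three and higher are covered only by Section 4. Finding their optimal rate on most states remains open.

## Appendix

### A. Perturbed Gradient-Like Flows

The following is a quantitative form of a standard Lyapunov argument (cf. [13]). Let $Q$ be the number of zeros of $\Theta$.

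**Lemma A.1.** Under Assumption 2, for each $r>0$ there are $\delta,L_0>0$ with the following property. The time interval of any piecewise $C^1$ path on $\mathbb S$ with $|u'-\Theta(u)|\le\delta$ splits into at most $2Q+1$ intervals. On each of them, either the path stays within $r$ of one zero, or the length is at most $L_0$.

*Proof.* We may take the closed $r$-balls about the zeros disjoint. For small $\delta$, passing from distance $r/2$ to distance $r$ from a zero lowers $E$ by at least some $\Delta>0$. Choose $r'<r/2$ so that the images under $E$ of the closed $r'$-balls have total length less than $\Delta$. Reduce $\delta$ so that $E$ decreases at a fixed positive rate outside these balls.

A level outside those images cannot be crossed upwards. A path that goes from an $r'$-ball to distance $r$ passes below such a level, lying under the image of that ball. Hence it never returns to the ball. So the path stays within $r$ of a zero between its first and last visits to the corresponding $r'$-ball. On the at most $Q+1$ remaining intervals, $E$ decreases at a fixed rate, which bounds their lengths. ∎

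### B. Technical Proofs

**Proof of Lemma 4.1.** The construction resembles that of homogeneous Lyapunov functions [12]. Let $Y(s,x)$ be the flow of $g(x)/|x|^\alpha$. It is complete, commutes with positive scaling, and has the same orbits as $g$.

Every point of $\mathbb S$ eventually enters the open ball of radius $\frac12$. Compactness and scaling give $|Y(s,x)|\le Ce^{-cs}|x|$ for $s\ge0$, and hence $|Y(-s,x)|\ge C^{-1}e^{cs}|x|$. Therefore

$$A(x)=\int_0^\infty|Y(-s,x)|^{-\alpha}ds$$

converges uniformly on $\mathbb S$, which proves the claims about $A$.

The truncation $W_S$ of this integral at $S$ is smooth, scales like $A$, and satisfies

$$\nabla W_S\cdot g=1-\big(|x|/|Y(-S,x)|\big)^\alpha.$$

For large $S$, the required inequalities thus hold strictly at $x=\zeta\in\mathbb S$. Continuity and scaling extend them to a cone $|x-\zeta|\le\sigma_\eta|\zeta|$. ∎

**Proof of Theorem 5.1.** By scaling, we take $w=1$.

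*Item 1.* Concavity gives $\log(1+\nu_k)\ge(1-d_k)\gamma$, and $\sum_kd_k\le m$. Hence $\ell_k\ge\gamma(k-m)$, which is (8). The remaining claims follow from (6) and (5).

*Rescaled dynamics.* Consider any timetable with $\nu_k\le\nu_\star$, and put $y_k=s_k^{1/\alpha}x_k$. By (2), interval $k$ is admissible if and only if $\nu_k\le\tau(y_k)$, and

$$y_{k+1}=\Phi(y_k,\nu_k),\qquad\Phi(y,\nu)=(1+\nu)^{1/\alpha}G(y,\nu)=y+\nu X(y,\nu).$$

Here $X$ is smooth and $X(y,0)=g(y)+y/\alpha$. By (5) and (6),

$$A(y_k)=(1+o(1))\frac{A(x)+t_k}{1+t_k}\ge\frac12.\tag{11}$$

So all $y_k$ lie in a fixed ball, on which $X$ is Lipschitz. Consequently, the map $x\mapsto y_k$ on $\mathcal B_1$ and its inverse have Lipschitz constants at most $e^{C_1\ell_k}$.

Let $u$ be a zero of $\Theta$. Then $g(u)=-\lambda u$ with $\lambda>0$. The point $p=(\alpha\lambda)^{-1/\alpha}u$ is a zero of $X(\cdot,0)$, and $A(p)=1$. The Jacobian $J$ of $X(\cdot,0)$ at $p$ satisfies $Jp=-p$ by Euler's identity, and it induces $|p|^\alpha D\Theta(u)$ on $\mathbb R^n/\mathbb Rp$. Thus $p$ is hyperbolic.

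Choose $\beta>0$ and norms on the stable and unstable subspaces of $J$ such that, for small $\nu$, the map $I+\nu J$ contracts the former by $1-2\beta\nu$ and expands the latter by $1+2\beta\nu$. Let $\|\cdot\|$ be the maximum of these two norms. On a fixed ball about $p$, for small $\nu$,

$$\|\Phi(y,\nu)-\Phi(y',\nu)-(I+\nu J)(y-y')\|\le\beta\nu\|y-y'\|.\tag{12}$$

There are finitely many $p$, so all constants can be chosen common to them.

*Item 2, Step 1: an admissible tube.* Let $p$ be a sink. The implicit function theorem continues it to a smooth curve $p(\nu)$ of fixed points of $\Phi(\cdot,\nu)$. Since $G(p(\nu),\nu)=(1+\nu)^{-1/\alpha}p(\nu)$,

$$R(p(\nu_k),\nu_k)=(1+\nu_k)^{1/\alpha}-1\le\sigma-c\,\nu_\star d_k.$$

Near $p$, the function $R(y,\nu)$ increases in $\nu$ and has Lipschitz constant $O(\nu)$ in $y$. Hence there is $c_1>0$, independent of $\sigma$ and $m$, such that interval $k$ is admissible whenever

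$$\|y_k-p(\nu_k)\|\le c_1d_k.\tag{13}$$

We take $c_1$ small enough for (12) to hold on all balls of radius $2c_1$ about the points $p$. Then (13) implies

$$\|y_{k+1}-p(\nu_{k+1})\|\le(1-\beta\nu_k)c_1d_k+C\nu_\star(d_k-d_{k+1}).$$

From (7),

$$d_k-d_{k+1}\le\frac{2d_k}{m+k+1},\qquad\nu_k\ge\nu_\star\frac{k+1}{m+k+1}.$$

So (13) passes from $k$ to $k+1$ once $\beta c_1\nu_\star(k+1)\ge2(c_1+C\nu_\star)$. This holds for all $k\ge k_0$, where $k_0$ depends on $\sigma$ but not on $m$.

*Step 2: the initial segment.* We may assume that $m$ is large, by increasing $C_\sigma$. Since $\nu_k\le2\nu_\star(k+1)/m$, (6) gives $\theta\in(0,1)$ such that the intervals $k\le K:=\lfloor\theta m\rfloor-1$ are admissible on all of $\mathcal B_1$. For these indices, $d_k\ge\frac14$. Moreover, $\ell_K\ge c\sigma m$.

Put $r=c_1/8$. For small $\sigma$, if $y_k$ is within $r$ of a sink for some $k\in[k_0,K]$, then (13) holds from that index on. The whole timetable is then admissible for $x$.

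*Step 3: a long stay near one equilibrium.* Choose $\Lambda>1$ with $\beta(\Lambda-1)/2\ge nC_1+1$, and put $L=\ell_K\Lambda^{-2Q-1}$. Discard the states with $A(x)>e^{L/2}$, which form a fraction $e^{-nL/(2\alpha)}$.

For the other states and $\log(1+t)\ge L$, (5) shows that $y(t)=(1+t)^{1/\alpha}\zeta(t)$ has age as close to $1$ as we wish, provided $\sigma$ is small and $m$ is large. This has two consequences:

- The time scale $|\zeta|^\alpha dt$ is comparable to $d\log(1+t)$.
- $y(t)$ is within $r$ of a point $p$ whenever its direction is sufficiently close to the corresponding zero of $\Theta$.

In this time scale the direction obeys $u'=\Theta(u)+O(\sigma)$, by item 1. Apply Lemma A.1, and consider the $2Q+1$ windows

$$\log(1+t)\in[L\Lambda^j,L\Lambda^{j+1}],\qquad j=0,\dots,2Q.$$

There are at most $2Q$ break points, so one window has none in its interior. For large $m$, it is too long to lie in one of the short intervals. Hence $y(t)$ stays within $r$ of a single $p$ throughout that window. Its sampling indices lie in $[k_0,K]$ for large $m$. If $p$ is a sink, Step 2 applies.

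*Step 4: the other equilibria.* Fix a point $p$ that is not a sink, and a window $[\ell,\Lambda\ell]$ with first sampling index $k'$. Let $\mathcal S$ be the set of values $y_{k'}$ whose iterates stay within $r$ of $p$ throughout the window.

Take two points of $\mathcal S$ with the same stable component. By (12), the unstable component of their difference remains dominant, and it grows by a factor of at least $1+\beta\nu_k$ at each step. So every slice of $\mathcal S$ parallel to the unstable subspace has diameter at most $Ce^{-\beta(\Lambda-1)\ell/2}$. By Fubini's theorem, the volume of $\mathcal S$ obeys a bound of the same form.

Pulling back to initial states multiplies volume by at most $Ce^{nC_1\ell}$. The resulting volume is at most $Ce^{-\ell}\le Ce^{-L}$. Summing over the finitely many windows and equilibria, and using $L\ge c\sigma m$, proves item 2.

*Item 3.* Fix $b$ and $\eta>0$ with $1/\alpha<b$ and $(1+\eta)b<a_\star$. Consider a timetable satisfying (8). If $\nu_j\le\sigma/b$ for all $j<i$, then

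$$i=N(t_i)\le m+i\,\sigma/(b\gamma).$$

Since $\sigma/(b\gamma)\to1/(b\alpha)<1$, this forces $i\le Cm$. So there is a first index $k\le Cm$ with $\nu_k>\sigma/b$.

The earlier steps satisfy $\nu_j\le\sigma/b\le\nu_\star$, so (11) and the Lipschitz bounds apply up to index $k$. The degree argument of Theorem 4.3, applied to $\{A=1+\eta\}$, gives an initial state $x$ with

$$a(y_k)=a_\star,\qquad\tfrac12\le A(y_k)\le(1+o(1))(1+\eta).$$

By (4), for small $\sigma$ we have $\tau<\sigma/b<\nu_k$ on a ball of fixed radius about $y_k$. Hence the timetable is inadmissible on a ball of radius $ce^{-C_1\ell_k}\ge ce^{-Cm}$ about $x$, contained in $\mathcal B_1$. ∎

**Proof of Theorem 6.1.** We take $w=1$ and use phase reduction and averaging, as in the theory of forced oscillators [14]. Put

$$\xi_k=A(x_k)/s_k-1,\qquad\omega_k=\omega(x_k),\qquad\psi_k=\omega_k+\ell_k,$$

so that $\vartheta(x_k)=\psi_k+\log(1+\xi_k)$.

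The point $G(x,h)$ differs from the time-$h$ flow of $g$ by $-\frac12h^2\partial_2H(x,x)g(x)+O(h^3)$. Along that flow, $\dot A=1$ and $\dot\omega=0$. By scaling,

$$\xi_{k+1}=\frac{\xi_k}{1+\nu_k}+\nu_k^2\,b(\psi_k,\xi_k,\nu_k),\qquad\omega_{k+1}=\omega_k+\nu_k^2\,z(\psi_k,\xi_k,\nu_k).\tag{14}$$

The functions $b,z$ are $P$-periodic in $\psi$, and smooth for small $\nu$ and $\xi$ in compact subsets of $(-1,\infty)$. Also, $z(\psi,0,0)=Z(\psi)$.

Let $C_2=2/\min a$. For a large constant $C_3\geq1$ and small $\sigma$, the *band* $|\xi|\le C_3\sigma$ is invariant under steps with $\nu\le C_2\sigma$. Every admissible trajectory eventually stays in the band, because $\dot A=1+O(\sigma)$ along it. In the band, (4) gives

$$\tau(x_k)/s_k=(1+O(\sigma))\,\sigma/a(\psi_k)\le C_2\sigma.\tag{15}$$

For steps $\nu_k\le C_2\sigma$ in the band, $\psi_{k+1}-\psi_k=(1+O(\sigma))\nu_k$. Riemann sums over successive periods then give, for each fixed continuous $P$-periodic $F$,

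$$\sum_{j=i}^{k-1}\nu_jF(\psi_j)=(\langle F\rangle+o(1))(\ell_k-\ell_i)+O(1).\tag{16}$$

For the same steps, the linearization of (14) is

$$\begin{aligned}d\xi^+&=(1-\nu+O(\nu^2))\,d\xi+O(\nu^2)\,d\omega,\\ d\omega^+&=\big(1+\nu^2(Z'(\psi)+O(\sigma))\big)\,d\omega+O(\nu^2)\,d\xi.\end{aligned}\tag{17}$$

*Item 1.* By (15), an admissible sequence eventually has $\nu_ja(\psi_j)\le(1+O(\sigma))\sigma$, with equality for ETC. Sum over $j$ and use (16) with $F=a$.

*Item 2.* There is an index $k_1$ such that a positive-measure set of admissible initial states is in the band from $k_1$ on. Then $\nu_k\le C_2\sigma$ for $k\ge k_1$, so (14) is defined on the whole band.

Each admissible step has Jacobian $I+O(\sigma)$ in $x$. The image of this set at index $k_1$ therefore has positive measure. By Fubini's theorem, it meets some circle $\{\xi=\text{const}\}$ of the band in a set of positive length.

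By (17), the cone $|d\xi|\le C_4\sigma\,d\omega$ is invariant for a large constant $C_4$ and small $\sigma$. Along the chosen circle, therefore,

$$D_k:=\frac{\partial\omega_k}{\partial\omega_{k_1}}=\prod_{j=k_1}^{k-1}\big(1+\nu_j^2(Z'(\psi_j)+O(\sigma))\big)>0.$$

The circle map $\omega_{k_1}\mapsto\omega_k$ has degree one, so $D_k$ has mean $1$. By Markov's inequality and the Borel–Cantelli lemma, almost every point satisfies $D_k\le k^2$ for all large $k$. Fix an admissible point with this property. Then

$$\sum_{j=k_1}^{k-1}\nu_j^2Z'(\psi_j)\le2\log k+O(\sigma^2)\,\ell_k.\tag{18}$$

On $0<v\le1/a$, the function $1/v+\lambda_\star vZ'$ is minimized at $v=1/\rho_\star$. Its minimum $F=\rho_\star+\lambda_\star Z'/\rho_\star$ has mean $c_\star$, by (10). Take $v=\nu_j/\sigma$, use (15), and multiply by $\nu_j$:

$$\sigma+\frac{\lambda_\star}\sigma\nu_j^2Z'(\psi_j)\ge\nu_j\big(F(\psi_j)-O(\sigma)\big).$$

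Summing, and using (16) and (18), gives

$$\sigma k+\frac{2\lambda_\star}\sigma\log k\ge(c_\star-o(1))\,\ell_k-\text{const},$$

where the constant does not depend on $k$. Letting $k\to\infty$ proves item 2.

*Item 3, Step 1: keeping synchronization.* For small $\eta'>0$, put

$$v=\frac{1-\eta'}{\rho_\star\,(1+\eta'\max(Z',0))}.$$

Then $v\le(1-\eta')/a$ and $\langle vZ'\rangle<0$. We fix $\eta'$ so that also $\langle1/v\rangle\le c_\star+\eta/2$.

Starting at any index $K$ and time $t_K$, generate a reference trajectory of (14) from a point $(\xi^*_K,\omega^*_K)=(0,\omega^*)$, using $\nu_k=\sigma v(\psi_k^*)$. This defines the tail of a timetable. By (16) with $F=1/v$, it has $\overline r\le c_\star+\eta$ for small $\sigma$.

We claim that the tail is admissible for every state with

$$|\xi_K|\le\sigma/4,\qquad|\omega_K-\omega^*|\le\sigma/4.\tag{19}$$

Let $e_k=|\omega_k-\omega_k^*|+C_5\sigma|\xi_k-\xi_k^*|$. For a large constant $C_5$ and small $\sigma$, (17) and the mean value theorem give

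$$e_{k+1}\le\big(1+\nu_k^2(Z'(\psi_k^*)+O(\sigma))\big)\,e_k$$

as long as $e_k\le\sigma$. Now $\nu_k^2=\sigma\nu_kv(\psi_k^*)$ and $\langle vZ'\rangle<0$. By (16), every product of consecutive factors is at most $e^{O(\sigma)}\le2$. Since $e_K\le\sigma/3$, the bound $e_k\le\sigma$ persists. Hence $\psi_k=\psi_k^*+O(\sigma)$, and the claim follows from (15) and $v\le(1-\eta')/a$.

*Step 2: acquiring synchronization.* Fix $\sigma$. Discard a fraction $\epsilon/2$ of $\mathcal B_1$ near the origin, so that $A(x)$ is bounded on the rest. In this step, constants may depend on that bound, and $O(\cdot)$ refers to a new parameter $\mu\to0$. With $\Omega=2\pi/P$, use the initial timetable

$$\nu_k=\mu\,(2+\cos\Omega\varphi_k),\qquad\varphi_k=(1+2\mu\langle Z\rangle)\,\ell_k.$$

For small $\mu$ it is admissible on $\mathcal B_1$, by (6). The first equation in (14) gives $\xi_k=O(\mu+e^{-\ell_k})$. Put $\chi_k=\omega_k-2\mu\langle Z\rangle\ell_k$, so that $\psi_k=\chi_k+\varphi_k$. The second equation becomes

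$$\chi_{k+1}-\chi_k=\mu(\varphi_{k+1}-\varphi_k)\big[(2+\cos\Omega\varphi_k)Z(\chi_k+\varphi_k)-2\langle Z\rangle+O(\mu+e^{-\ell_k})\big].$$

Over one period of $\varphi$ starting at index $k$, the variable $\chi$ therefore changes by

$$\mu P\big[\operatorname{Re}(\hat Ze^{i\Omega\chi_k})+O(\mu+e^{-\ell_k})\big].$$

Up to the error term, this is an Euler step of length $\mu P$ for

$$\chi'=\operatorname{Re}(\hat Ze^{i\Omega\chi}).\tag{20}$$

For fixed $S$, the errors accumulated over $\ell\le S/\mu$ sum to $O(\mu)$. Let $K$ be the first index with $\ell_K\ge S/\mu$. By Gronwall's inequality, as $\mu\to0$, $\chi_K$ converges uniformly to the time-$S$ solution of (20) from $\omega(x)$.

Since $\hat Z\ne0$, (20) has exactly one sink and one source modulo $P$. Discard a further fraction $\epsilon/2$, consisting of the states with $\omega(x)$ in a small arc about the source. Choose $S$ so that (20) brings all remaining phases within $\sigma/8$ of the sink.

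The difference $\omega_K-\chi_K$ is the same for all states. Hence, for small $\mu$, all remaining states satisfy (19) with a common $\omega^*$. Appending the tail from Step 1 completes the proof. ∎
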